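\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Concavity and Bounded Error in Many-server Fluid Models\\ with Time-varying Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study many-server queues with time-varying arrivals and general service and patience times. The servers work in consecutive shifts, and a fixed number of servers is the case of one shift. For any continuous service distribution with finite mean, we show that fluid throughput is concave in the arrival rate and the staffing levels if and only if the patience hazard rate, assumed locally bounded, is non-decreasing.

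We then determine when the fluid model is accurate to a bounded number of customers, uniformly in the size of the system and in time. Here arrivals are Poisson, the service density is bounded and satisfies tail and support conditions, and the patience hazard rate is Lipschitz. The hazard and arrival rates are bounded away from zero and infinity, and staffing levels and shift lengths are bounded below. The errors in mean queue length and mean occupancy, integrated over unit intervals, are bounded if and only if the fluid spends time $O(\varepsilon)$ per unit interval within $\varepsilon$ of critical load and stays away from critical load at shift changes. When the hazard rate is non-decreasing and the optimal fluid has this property, a static plan computed from a convex program costs only a bounded amount more than the best adaptive policy.
\end{abstract}

\emph{Key words: many-server queue, fluid model, time-varying, abandonment, staffing}

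\section{Introduction}

Since \cite{Whitt2006}, fluid models have been the main tool for many-server queues with general service and patience times. The state can record elapsed times \cite{KR2010,LW2012} or residual times \cite{Zhang2013}. Long and Zhang \cite{LZ2018} showed that, under time-varying arrivals, both descriptions reduce to one scalar convolution equation; see also \cite{KP2015}. Before the model is used to set staffing levels, one needs to know how accurate it is and whether it can be optimized. Earlier work falls into two corresponding lines.

The first line concerns accuracy. With of order $n$ servers, the fluid limit theorems give an error $o(n)$ on bounded time intervals. Diffusion limits for time-varying systems with exponential service \cite{MMR1998,Puhalskii,LW2014} identify fluctuations of order $\sqrt n$. The long-time behavior of the fluid model is studied in \cite{LW2011} for exponential service and in \cite{LZ2014,AKKR} for constant arrival rates.

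For expected values the fluid model can do much better than $\sqrt n$. Bassamboo and Randhawa \cite{BR2010} proved that its error is $O(1)$ for the overloaded $M/M/n+GI$ queue in steady state, and deduced that fluid staffing is then optimal up to $O(1)$. Gast \cite{Gast2017} obtained the same order for Markov population processes with smooth drift. The time-varying queue with general service times has neither an explicit distribution nor a finite-dimensional Markov description. Its dynamics also have a kink at critical load, which it may cross every day. The loss of accuracy near this kink is documented in \cite{KG2013}.

The second line concerns convexity. Weber \cite{Weber1980} proved that the mean wait in the $G/GI/n$ queue is convex in $n$. With abandonment, convexity is known for Markovian models under restrictions on the rates \cite{APS2009}. For time-varying systems, cutting-plane methods take concavity of the performance measure as an assumption \cite{AEH2004}.

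This paper uses the equation of \cite{LZ2018} to answer two questions.
\begin{enumerate}
\item When is the throughput of the time-varying fluid model concave in the staffing levels?
\item When does the fluid model predict expected performance to within a bounded number of customers, however large the system and however long the horizon?
\end{enumerate}

Section~\ref{sec:fluid} answers the first question. Concavity holds exactly when the patience hazard rate is non-decreasing, whatever the service distribution (Theorem~\ref{thm:concave}). This cannot be obtained by passing to the limit in an extension of Weber's theorem to abandonment, because that extension is false (Proposition~\ref{pro:example}). Section~\ref{sec:linear} proves, under the additional Assumption~\ref{as:B}, that every linearization of the convolution equation has fading memory. Section~\ref{sec:error} uses this to answer the second question with a necessary and sufficient condition (Theorem~\ref{thm:error}, the main result). Special cases extend the $O(1)$ bound of \cite{BR2010} to non-exponential service and periodic arrivals, and show that with exponential patience a bounded error is the typical case. Section~\ref{sec:staffing} combines the two answers. Overlapping shifts are not treated.

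Several tools are borrowed. Convolution equations for the stochastic head count go back to \cite{Reed2009}, and martingales built on offered waiting times are used in \cite{DH2010}. Bounding adaptive policies by a deterministic problem is familiar from \cite{GvR1994}, and monotone hazard rates govern the choice of queue discipline in \cite{BR2016}. Lemma~\ref{lem:resolvent} rests on Doeblin's minorization argument.

\section{The Fluid Model with Shifts}
\label{sec:fluid}

Write $a^+=\max(a,0)$, $a\wedge b=\min(a,b)$, $F^c=1-F$ and $(u*v)(t)=\int_0^tu(t-x)v(x)dx$. Lebesgue measure is denoted by $\Leb$.

The horizon $[0,T)$, $T\le\infty$, is divided into shifts $[t_j,t_{j+1})$, with $t_0=0$ and finitely many shifts in each bounded interval. Each shift has its own crew. A crew starts services only during its shift, and completes the ones it has started before it leaves. This is the exhaustive discipline of \cite{Ingolfsson2007}. For $t$ in shift $j$, put $\sigma=\sigma(t)=t_j$ and let $s(t)=s_j\ge0$ be the size of the crew. A single shift gives the model of \cite{LZ2018}. The system starts empty, and all processes vanish at time $0-$. Service times have distribution $G$, patience times have distribution $F$, and the cumulative input is $\bar E(t)=\int_0^t\lambda(u)du$.

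\begin{assumption}\label{as:A}
We have $G(0)=F(0)=0$. The distribution $G$ is continuous with mean $1/\mu<\infty$. The distribution $F$ has a bounded density $f$ and a locally bounded hazard rate $h=f/F^c$. The arrival rate $\lambda\ge0$ is locally bounded.
\end{assumption}

Assumption~\ref{as:A} is in force throughout. As in \cite{LZ2018}, for $0\le x\le t$ let
\[
F_{d,t}(x)=\int_0^xF^c(v)\lambda(t-v)dv,\qquad F_t(x)=\int_0^xf(v)\lambda(t-v)dv.
\]
These are the queue length and the abandonment rate at time $t$ when the oldest waiting fluid has age $x$. Let $F_{d,t}^{-1}(y)=\inf\{x:F_{d,t}(x)\ge y\}$, taken to be $t$ if $y>F_{d,t}(t)$. Define
\begin{equation}\label{eq:ell}
\ell_t(y)=\int_0^yh(F_{d,t}^{-1}(v))dv,\quad y\ge0,\qquad\text{so that}\quad \ell_t(F_{d,t}(x))=F_t(x).
\end{equation}

\begin{definition}[The fluid model]
The content $\bar X(t)$, which counts fluid that is waiting or in service with the current crew, solves the key equation
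\begin{equation}\label{eq:key}
\bar X(t)=\bar Q(\sigma-)G^c(t-\sigma)+\int_\sigma^tG^c(t-u)\big[\lambda(u)-\ell_u(\bar Q(u))\big]du+\int_0^{t-\sigma}\bar Q(t-v)dG(v),
\end{equation}
where $\bar Q=(\bar X-s)^+$. The occupancy, head-of-line wait, cumulative abandonment and throughput are
\[
\bar Z=\bar X\wedge s,\qquad \omega(t)=F_{d,t}^{-1}(\bar Q(t)),\qquad \bar L(t)=\int_0^t\ell_u(\bar Q(u))du,\qquad \bar A=\bar E-\bar L-\bar Q .
\]
\end{definition}

On each shift, \eqref{eq:key} is the key equation of \cite{LZ2018} with $H_t=\lambda(t)-\ell_t$, started with an amount $\bar Q(\sigma-)\wedge s_j$ of fresh services. We apply Proposition~3.1 and Lemmas~A.1 and~A.3 of that paper shift by shift; if $s_j=0$, nothing enters service. They show that \eqref{eq:key} has a unique solution, that it is continuous on each shift, that $\bar A$ is non-decreasing, and that $\bar Q(t)\le F_{d,t}(t)$.

\subsection{Properties and Analysis}

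\paragraph{A comparison principle.}
For a right-continuous function $A$ with left limits, let
\[
\G A(t)=A(t)-G^c(t-\sigma)A(\sigma-)-\int_0^{t-\sigma}A(t-v)dG(v).
\]
If $A$ has locally bounded variation, then $\G A(t)=\int_{[\sigma,t]}G^c(t-u)dA(u)$. The key equation states that $\bar Z=\G\bar A$. The next result identifies the fluid model as the extremal solution of a system of inequalities.

\begin{proposition}\label{pro:compare}
Let $A$ be right-continuous with left limits, let $L$ be absolutely continuous with $L(0)=0$, and put $Q=\bar E-A-L$. Suppose that
\begin{equation}\label{eq:sub}
Q\ge0,\qquad \G A\le s,\qquad L'(t)\ge\ell_t(Q(t))\ \text{ a.e.}
\end{equation}
Then $A\le\bar A$ and $L\ge\bar L$.
\end{proposition}

\begin{proof}
Let $a=A-\bar A$ and $y=\bar L-L$, so that $\bar Q-Q=a-y$. By \eqref{eq:ell}, $y'\le\vartheta(a-y)$ for some locally bounded function $\vartheta\ge0$. Hence
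\begin{equation}\label{eq:y}
y(t)\le\int_0^t\vartheta(u)a(u)^+du .
\end{equation}
If $\bar Q(t)=0$, then $a(t)\le y(t)$. If $\bar Q(t)>0$, then $\G\bar A(t)=s(t)$, and so
\[
a(t)\le G^c(t-\sigma)a(\sigma-)+\int_0^{t-\sigma}a(t-v)dG(v).
\]
Suppose that $t^*=\inf\{t:a(t)>0\}<T$. Take $\delta$ so small that $[t^*,t^*+\delta]$ lies in one shift, and let $a^*>0$ be the supremum of $a$ on this interval. The two cases give $a^*\le\max\{C\delta,G(\delta)\}a^*$, where $C$ is a local bound for $\vartheta$. This is false for small $\delta$. Thus $a\le0$, and then $y\le0$ by \eqref{eq:y}.
\end{proof}

\paragraph{Concavity.}
The next theorem also concerns stochastic systems of finite size. Consider any arrival process whose mean is $\bar E(t)$, with i.i.d.\ patience times independent of it. A \emph{policy} chooses each crew size $N_j$ at time $t_j$, and decides when to start which waiting customer. It may idle servers, but it may not interrupt a service. It may use the observed history, but not the future. That is, given the history, a waiting customer of age $x$ abandons with intensity $h(x)$, and a service that is just starting has distribution $G$. Let $A(t)$ and $L(t)$ count service starts and abandonments.

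\begin{theorem}[Concavity]\label{thm:concave}
Fix $G$ and $F$ satisfying Assumption~\ref{as:A}.
\begin{enumerate}
\item[(i)] If $h$ is non-decreasing, then for all shift times and all $t$, $\bar A(t)$ is jointly concave and $\bar L(t)$ is jointly convex in $(\lambda(\cdot),s_0,s_1,\dots)$.
\item[(ii)] If $h$ is non-decreasing, then every policy with $\E N_j\le s_j$ for all $j$ satisfies $\E A(t)\le\bar A(t)$ and $\E L(t)\ge\bar L(t)$ for all $t$.
\item[(iii)] Conversely, let $\lambda\equiv1$ and $T=\infty$. If $\bar A(t)$ is concave in the crew sizes for all $t$ and every division into three shifts, then $h$ agrees a.e.\ with a non-decreasing function.
\end{enumerate}
\end{theorem}

\begin{proof}
For non-decreasing $h$ we have
\begin{equation}\label{eq:legendre}
\ell_t(y)=\max_{0\le\vartheta\le h(t)}\Big\{\vartheta y-\int_0^t(\vartheta-h(x))^+F^c(x)\lambda(t-x)dx\Big\}.
\end{equation}
Indeed, if $y=F_{d,t}(w)$, then $\ell_t(y)=\vartheta y-\int_0^w(\vartheta-h(x))F^c(x)\lambda(t-x)dx$. This is at least the expression in braces, with equality for $\vartheta=h(w)$. Beyond $F_{d,t}(t)$, both sides of \eqref{eq:legendre} grow with slope $h(t)$.

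(i) By \eqref{eq:legendre}, $\ell_t(y)$ is jointly convex in $(y,\lambda)$. A convex combination of two fluid solutions therefore satisfies \eqref{eq:sub} for the same combination of their data. Apply Proposition~\ref{pro:compare}.

(ii) Let $\alpha_i$ and $P_i$ be the arrival and patience times, $Q(t)$ the queue length, and $\Gamma(t)$ the sum of $h(t-\alpha_i)$ over the waiting customers. Then $\E L(t)=\int_0^t\E\Gamma(u)du$, and for every $\vartheta$,
\[
\Gamma(t)\ge\vartheta Q(t)-\sum_i(\vartheta-h(t-\alpha_i))^+\one\{\alpha_i\le t<\alpha_i+P_i\}.
\]
Taking expectations and using \eqref{eq:legendre} gives $\E\Gamma(t)\ge\ell_t(\E Q(t))$. Moreover, $\G(\E A)(t)$ is the mean number of busy servers in the current crew, so it is at most $s(t)$. Thus $(\E A,\E L)$ satisfies \eqref{eq:sub}.

(iii) Put $F_d(x)=\int_0^xF^c$ and $\ell=F\circ F_d^{-1}$. Fix $b>0$ and $0<y<F_d(b)$. Let the shifts start at $0$, $b$ and $b+\delta$, where $\delta<1$, with crew sizes $0$, $F_d(b)-y$ and $b+2$. Then $\bar Q(b-)=F_d(b)$. By \eqref{eq:key}, $\bar Q=y+o(1)$ throughout the second shift as $\delta\to0$. On $[b+\delta,b+1]$ there is no queue. Hence
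\[
\bar A(b+1)=b+1-\bar L(b)-\delta\ell(y)+o(\delta).
\]
Concavity in $y$ for every $\delta$ forces $\ell$ to be convex on $(0,F_d(b))$. Since $\ell'=h\circ F_d^{-1}$ and $b$ is arbitrary, the claim follows.
\end{proof}

\paragraph{Finite systems need not be concave.}

\begin{proposition}\label{pro:example}
There is a first-come-first-served queue with one shift, deterministic arrival and service times, and exponential patience, in which the fourth server raises the expected number served by more than the third does.
\end{proposition}

\begin{proof}
Let service times equal $1$, let the patience rate be $\theta$, and put $\varepsilon=(\log2)/\theta$. Two customers arrive at each of the times $\varepsilon$, $1$, $3/2$ and $2$. Take $2+k$ servers, $k\in\{0,1,2\}$, and let $\theta\to\infty$. A customer survives a wait of $\varepsilon$ with probability $1/2$, and a wait of $1/4$ with vanishing probability.

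The first pair is served. At time $1$, $k$ customers start. At time $1+\varepsilon$ a further $B_1$ start, where $B_1$ is binomial with parameters $2-k$ and $1/2$. At time $3/2$, $2-B_1$ start, and the others in that pair abandon. At time $2$, $k$ start. At time $2+\varepsilon$, $B_1$ servers are released and $B_2$ customers are still waiting, where $B_2$ is an independent copy of $B_1$. The expected number served therefore tends to $4+2k+\E(B_1\wedge B_2)$. This equals $37/8$, $50/8$ and $64/8$ for $k=0,1,2$, so the increments are $13/8$ and $14/8$.
\end{proof}

\section{The Linearized Convolution Equation}
\label{sec:linear}

The rest of the paper uses the following stronger assumption.

\begin{assumption}\label{as:B}\mbox{}
\begin{enumerate}
\item[(a)] $G$ has a density $g$ with $\sup_x(1+x)^4g(x)<\infty$, and $0<G(x)<1$ for all $x>0$.
\item[(b)] $h$ is Lipschitz continuous and $0<\theta_*\le h\le\theta^*<\infty$.
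\item[(c)] $0<\lambda_*\le\lambda\le\lambda^*<\infty$, every $s_j\ge s_*>0$, and every shift has length at least $\Delta>0$.
\end{enumerate}
\end{assumption}

Part (a) covers all phase-type and lognormal distributions. Part (b) does not require $h$ to be monotone. From now on, $c$ and $C$ are positive constants that depend only on $G,F,\lambda_*,\lambda^*,s_*$ and $\Delta$. In particular they do not depend on $T$.

A \emph{window} is a subinterval of $[0,T)$ of length at most one. The instant $t_j-$ counts as a time point, the last one of shift $j-1$, and statements about all $t$ include it. Put
\[
\psi(v)=(1+v)^{-3/2},\qquad \Psi e(t)=\int_0^t\psi(t-u)|e(u)|du+\sum_{0<t_j\le t}\psi(t-t_j)|e(t_j-)| .
\]
Since $\psi$ is decreasing and integrable,
\begin{equation}\label{eq:Psi}
\sup_t\Psi e(t)\le C\sup_{\text{windows }I}\int_I|e|+C\sup_{0<t_j<T}|e(t_j-)| .
\end{equation}
We also have $\Psi\Psi e\le C\Psi e$, because $\psi(u)\psi(v)\le C\psi(u+v)[\psi(u)+\psi(v)]$.

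Subtracting two versions of the key equation leads to the linear system
\begin{equation}\label{eq:lin}
x(t)=e(t)+q(\sigma-)G^c(t-\sigma)+\int_\sigma^tk(t,u)q(u)du,\qquad q=px+\kappa,
\end{equation}
where $q(0-)=0$ and
\begin{equation}\label{eq:kernel}
k(t,u)=g(t-u)-\vartheta(u)G^c(t-u),\qquad 0\le p\le1,\qquad\theta_*\le\vartheta\le\theta^*.
\end{equation}
The kernel can change sign and its $L^1$ norm can exceed one. Gronwall's inequality therefore gives only a bound that grows exponentially in $t$. The next proposition gives a uniform bound, however the coefficients $p$ and $\vartheta$ vary. The estimates for a single shift, Lemmas~\ref{lem:resolvent} and~\ref{lem:contract}, are in the appendix.

\begin{proposition}\label{pro:stable}
Let $p$ and $\vartheta$ be measurable, and let $x,q,e,\kappa$ be locally bounded measurable functions satisfying \eqref{eq:lin}--\eqref{eq:kernel}. Then $|x|\le|e|+C\Psi e+C\Psi\kappa$.
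\end{proposition}

\begin{proof}
The terms of \eqref{eq:lin} that contain $\kappa$ are bounded by $C\Psi\kappa$. We move them into $e$. Since $\Psi\Psi\kappa\le C\Psi\kappa$, it suffices to treat $\kappa=0$.

On shift $j$, linearity gives $x=x_j+q(t_j-)r_j$. Here $x_j$ is the solution with forcing $e$ and no inherited term, and $r_j$ is the solution with forcing $G^c(\cdot-t_j)$. By Lemmas~\ref{lem:resolvent} and~\ref{lem:contract},
\[
|x_j(t)|\le|e(t)|+C\int_{t_j}^t\psi(t-u)|e(u)|du,\qquad |r_j(t)|\le C\psi(t-t_j),\qquad |r_j(t_{j+1}-)|\le\rho<1 .
\]
Since $|q(t_j-)|\le|x(t_j-)|$, induction gives
\[
|q(t_j-)|\le\sum_{i=1}^j|x_{i-1}(t_i-)|\prod_{l=i}^{j-1}|r_l(t_{l+1}-)| .
\]
If the product has $m\ge1$ factors, one of its shifts has length at least $(t_j-t_i)/m$. The product is then at most $C\rho^{m-1}m^{3/2}\psi(t_j-t_i)\le C\psi(t_j-t_i)$. Combining these bounds with $\psi(u)\psi(v)\le\psi(u+v)$ proves the result.
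\end{proof}

\section{The Error of the Fluid Model}
\label{sec:error}

The $n$th system has Poisson arrivals of rate $n\lambda(t)$ and $N(t)=\lceil ns(t)\rceil$ servers in the current crew. It is first-come-first-served and non-idling. Customer $i$ arrives at time $\alpha_i$ with patience time $P_i$ and service time $S_i$. The variables $P_i$ and $S_i$ are independent of each other and of the arrivals. Let $E_n$, $A_n$ and $L_n$ count arrivals, service starts and abandonments. Let $Q_n$ be the queue length and $Z_n$ the number of busy servers in the current crew. With $X_n=Q_n+Z_n$ we have $Q_n=(X_n-N)^+$. The error of the fluid model and its distance from critical load are
\[
D_n(t)=|\E Q_n(t)-n\bar Q(t)|+|\E Z_n(t)-n\bar Z(t)|,\qquad d(t)=|\bar X(t)-s(t)| .
\]

\begin{definition}[Regularity]\label{def:regular}
The fluid solution is $K$-regular if
\[
\Leb\{t\in I:d(t)\le\varepsilon\}\le K\varepsilon\quad\text{for all windows $I$ and all $\varepsilon>0$},
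\]
and $d(t_j-)\ge1/K$ whenever $0<t_j<T$. It is regular if it is $K$-regular for some $K<\infty$.
\end{definition}

For example, on a finite horizon the solution is regular if $\bar X$ is continuously differentiable on each shift and meets $s$ only at interior points, with nonzero derivative. Regularity is a quantitative form of the alternation between overload and underload that is assumed in \cite{LW2012}.

\begin{theorem}[Bounded error]\label{thm:error}
Let Assumption~\ref{as:B} hold, with $T\le\infty$.
\begin{enumerate}
\item[(i)] For all $n$ and $t$, $\|X_n(t)-n\bar X(t)\|_4\le C\sqrt n$, where $\|\cdot\|_4$ is the $L^4$ norm.
\item[(ii)] If the fluid solution is $K$-regular, then for all $n$, all $t$ and all windows $I$,
\[
|\E X_n(t)-n\bar X(t)|+\int_ID_n(u)du+\frac{|\E L_n(t)-n\bar L(t)|}{1+t}\le C(1+K).
\]
\item[(iii)] Conversely, if $\sup_n\sup_I\int_ID_n(u)du<\infty$, then the fluid solution is regular.
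\end{enumerate}
\end{theorem}

The head count needs no averaging over time in (ii), but its two components do. Lemma~\ref{lem:lower} below shows that $D_n(t)$ has order $\sqrt n$ at an instant of critical load.

\paragraph{The stochastic key equation.}
Let $\Gamma_n(u)$ be the sum of $h(u-\alpha_i)$ over the customers waiting at time $u$.

\begin{lemma}\label{lem:stoch}
For every $t$,
\begin{equation}\label{eq:stoch}
\begin{split}
X_n(t)={}&Q_n(\sigma-)G^c(t-\sigma)+\int_\sigma^tG^c(t-u)\big[dE_n(u)-\Gamma_n(u)du\big]\\
&+\int_\sigma^tg(t-u)Q_n(u)du+M_n(t),
\end{split}
\end{equation}
where $\E[M_n(t)\mid E_n(\cdot)]=0$ and $\|M_n(t)\|_4\le C\sqrt n$. Moreover, for every $u$ there is a random variable $Y_n(u)\in[0,F_{d,u}(u)]$ such that
\begin{equation}\label{eq:Y}
Q_n(u)-nY_n(u)\qquad\text{and}\qquad\Gamma_n(u)-n\ell_u(Y_n(u))
\end{equation}
both have mean zero and $L^4$ norm at most $C\sqrt n$.
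\end{lemma}

\begin{proof}
Let $\tau(\alpha)$ be the first time $u\ge\alpha$ at which fewer than $N(u)$ of the customers who arrived before $\alpha$ are waiting or in service with the current crew. It is non-decreasing in $\alpha$ and depends only on those customers. Customer $i$ starts service at $\tau_i=\tau(\alpha_i)$ if $\alpha_i+P_i>\tau_i$, and abandons otherwise.

Put $\phi(u)=G^c(t-u)\one\{\sigma\le u\le t\}$. Applying $\G$ to $A_n=E_n-L_n-Q_n$ gives \eqref{eq:stoch} with
\[
M_n(t)=Z_n(t)-\G A_n(t)-\int\phi(u)[dL_n(u)-\Gamma_n(u)du]=\sum_{\alpha_i\le t}\xi_i,
\]
where
\begin{align*}
\xi_i={}&\one\{\sigma\le\tau_i\le t,\ \alpha_i+P_i>\tau_i\}\big[\one\{\tau_i+S_i>t\}-G^c(t-\tau_i)\big]\\
&-\phi(\alpha_i+P_i)\one\{\alpha_i+P_i\le\tau_i\}+\int_{\alpha_i}^{(\alpha_i+P_i)\wedge\tau_i}\phi(u)h(u-\alpha_i)du .
\end{align*}
Let $\mathcal F_i$ be generated by the whole arrival process and $(P_l,S_l)_{l\le i}$. Since $\tau_i$ is $\mathcal F_{i-1}$-measurable, the first term has conditional mean zero and the conditional means of the other two cancel. Also $|\xi_i|\le C$. Splitting at the midpoint of $[\alpha_i,t]$ gives
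\[
\E[|\xi_i|\mid\mathcal F_{i-1}]\le4\chi(t-\alpha_i),\qquad\chi(v)=F^c(v/2)+G^c(v/2).
\]
The function $\chi$ is bounded and integrable, so $V=\sum_{\alpha_i\le t}\chi(t-\alpha_i)$ satisfies $\E V^2\le Cn^2$. Rosenthal's inequality for martingales \cite[Theorem~2.12]{HH1980} now gives
\[
\E M_n(t)^4\le C\,\E\Big(\sum\E[\xi_i^2\mid\mathcal F_{i-1}]\Big)^2+C\,\E\sum\xi_i^4\le C\,\E(V^2+V)\le Cn^2 .
\]
The statements at $t_j-$ follow by letting $t\uparrow t_j$.

Now fix $u$. The ages of the customers with $\alpha_i\le u<\alpha_i+P_i$ form a Poisson process on $[0,u]$ with intensity $nF^c(x)\lambda(u-x)$, whose total mass is at most $Cn$. Such a customer is waiting exactly when its age lies in $\{x\in[0,u]:\tau(u-x)>u\}$. This set is an interval, possibly empty, with endpoints $0$ and some $\omega_n(u)$. For $\varphi=1$ and $\varphi=h$, consider
\[
\sum_{i\text{ waiting}}\varphi(u-\alpha_i)-n\int_0^{\omega_n(u)}\varphi(x)F^c(x)\lambda(u-x)dx .
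\]
Doob's inequality in the age variable bounds its $L^4$ norm by $C\sqrt n$. Since $\tau(\alpha)$ depends only on earlier arrivals, the Mecke formula \cite[Theorem~4.1]{LP2018} shows that both terms have mean
\[
n\int_0^u\varphi(x)F^c(x)\lambda(u-x)\Prob(\tau(u-x)>u)dx .
\]
Take $Y_n(u)=F_{d,u}(\omega_n(u))$ and use \eqref{eq:ell}.
\end{proof}

\paragraph{The upper bounds.}
We apply Proposition~\ref{pro:stable} twice, first to each sample path and then to the means.

\begin{proof}[Proof of Theorem~\ref{thm:error}(i)]
Let $x=X_n-n\bar X$ and $q=Q_n-n\bar Q$. Then $q=px+\kappa$ with a random $p\in[0,1]$ and a rounding term $|\kappa|\le1$. By \eqref{eq:ell}, $n\ell_u(Q_n/n)-n\ell_u(\bar Q)=\vartheta q$ with a random $\vartheta\in[\theta_*,\theta^*]$. Subtracting $n$ times \eqref{eq:key} from \eqref{eq:stoch} gives \eqref{eq:lin} with
\[
e(t)=M_n(t)+\int_\sigma^tG^c(t-u)[dE_n(u)-n\lambda(u)du]-\int_\sigma^tG^c(t-u)\big[\Gamma_n(u)-n\ell_u(Q_n(u)/n)\big]du .
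\]
By Lemma~\ref{lem:stoch} and the Lipschitz continuity of $\ell_u$, we have $\|e(t)\|_4\le C\sqrt n$. The constant in Proposition~\ref{pro:stable} does not depend on $p$ or $\vartheta$. Minkowski's inequality and $\Psi1\le C$ therefore finish the proof. The bound $s_*$ has not been used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}(ii)]
Now let
\begin{equation}\label{eq:means}
x=\E X_n-n\bar X,\quad q=\E Q_n-n\bar Q,\quad p=\one\{\bar X>s\},\quad\vartheta=h(\omega),\quad\kappa=q-px .
\end{equation}
There are two sources of error, the kink of the positive part and the curvature of $\ell_u$.

For the kink, note that $\kappa=\E[(X_n-N)^+-p(X_n-ns)]$. Part (i) gives
\begin{equation}\label{eq:kink}
|\kappa|\le|N-ns|+\E\big(|X_n-n\bar X|-nd\big)^+\le|N-ns|+C\kappa_n,\qquad\kappa_n=\frac{\sqrt n}{(1+\sqrt n\,d)^3}.
\end{equation}

For the curvature, recall that the variables in \eqref{eq:Y} have mean zero. Hence
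\begin{equation}\label{eq:curv}
\E\Gamma_n-n\ell_u(\bar Q)=\vartheta q+\gamma_n,\qquad\gamma_n=n\E\big[\ell_u(Y_n)-\ell_u(\bar Q)-\vartheta(Y_n-\bar Q)\big].
\end{equation}
By Lemma~\ref{lem:wait}, $\omega\le C$. So $F_{d,u}$ has slope at least $c$ within distance one of $\omega(u)$. For $0\le y\le F_{d,u}(u)$ it follows that
\[
|\ell_u'(y)-\vartheta(u)|\le C\big(1\wedge|F_{d,u}^{-1}(y)-\omega(u)|\big)\le C|y-\bar Q(u)| .
\]
Thus $|\gamma_n|\le Cn\E(Y_n-\bar Q)^2\le C$, by part (i) and Lemma~\ref{lem:stoch}.

Take expectations in \eqref{eq:stoch} and subtract $n$ times \eqref{eq:key}. The functions in \eqref{eq:means} then satisfy \eqref{eq:lin} with $e(t)=-\int_\sigma^tG^c(t-u)\gamma_n(u)du$, and $|e|\le C$. Proposition~\ref{pro:stable} and the inequality $D_n\le3|x|+2|\kappa|$ give
\begin{equation}\label{eq:general}
|\E X_n-n\bar X|\le C(1+\Psi\kappa_n),\qquad D_n\le C(1+\kappa_n+\Psi\kappa_n).
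\end{equation}
So far regularity has not been used. If the solution is $K$-regular, then $\kappa_n(t_j-)\le K$ and
\[
\int_I\kappa_n=\int_0^\infty\frac{3n}{(1+\sqrt n\,\varepsilon)^4}\Leb\{t\in I:d(t)\le\varepsilon\}\,d\varepsilon\le\frac K2 .
\]
By \eqref{eq:Psi}, $\Psi\kappa_n\le CK$. This bounds the first two terms in (ii). The third is bounded by integrating \eqref{eq:curv} over $[0,t]$.
\end{proof}

\paragraph{The lower bound.}

\begin{lemma}\label{lem:lower}
There are constants $c>0$ and $n_0$ such that $D_n(t)\ge c\sqrt n$ whenever $n\ge n_0$ and $d(t)\le c/\sqrt n$.
\end{lemma}

\begin{proof}
We first show that $X_n(t)$ has variance at least $cn$ when $d(t)\le s_*/2$ and $n$ is large. By Theorem~\ref{thm:error}(i) and Lemma~\ref{lem:stoch}, $Q_n(u)$ and $\Gamma_n(u)$ have standard deviation at most $C\sqrt n$. Let $\delta>0$ be small.

\noindent\textbf{Case 1:} $t\ge\sigma+\delta$. Put $U=E_n(t)-E_n(t-\delta)$. In \eqref{eq:stoch}, $U$ is uncorrelated with $M_n(t)$. It is also independent of $Q_n(\sigma-)$ and of the integrals over $[\sigma,t-\delta]$. Hence
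\[
\Cov(X_n(t),U)\ge n\lambda_*\delta G^c(\delta)-Cn\delta^{3/2}\ge n\lambda_*\delta/2
\]
for every $\delta\le\delta_1$, where $\delta_1\le\Delta$ is a constant.

\noindent\textbf{Case 2:} $t<\sigma+\delta$. Take $\delta\le s_*/(4\lambda^*)$. Then $\bar Q(\sigma-)\ge\bar X(t)-\lambda^*\delta\ge s_*/4$, so in particular $\sigma>0$. At time $\sigma-$ we therefore have
\[
0\le Q_n-(X_n-N)\le1+\frac{4(X_n-n\bar X)^2}{ns_*},
\]
and the right side has $L^2$ norm at most $C$. Put $U=E_n(\sigma)-E_n(\sigma-\delta_1)$. Case~1 at time $\sigma-$, together with \eqref{eq:stoch}, gives
\[
\Cov(X_n(t),U)\ge G^c(\delta)\,n\lambda_*\delta_1/2-C\sqrt n-C\delta n .
\]
Fix $\delta\le\delta_1$ so small that this is at least $cn$ for large $n$.

In both cases $U$ has variance at most $Cn$, so the Cauchy--Schwarz inequality gives the variance bound. The fourth central moment of $X_n(t)$ is at most $Cn^2$. By H\"older's inequality, $\E|X_n-\E X_n|\ge2c_1\sqrt n$ for a constant $c_1>0$, and hence $\E|X_n-N|\ge c_1\sqrt n$. Finally, $|X_n-N|=Q_n+N-Z_n$ and $d=\bar Q+s-\bar Z$. Therefore $D_n\ge c_1\sqrt n-nd-1$, which proves the lemma.
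\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}(iii)]
Let $B$ be the supremum in the statement. Lemma~\ref{lem:lower} gives
\[
\Leb\{t\in I:d(t)\le c/\sqrt n\}\le B/(c\sqrt n)\qquad\text{for all }n\ge n_0 .
\]
This is the first condition of Definition~\ref{def:regular} for small $\varepsilon$. For other $\varepsilon$ it holds after enlarging $K$.

For the second condition, use the functions in \eqref{eq:means}. Both $|x|$ and $|q|$ are at most $D_n$, so \eqref{eq:lin} gives
\[
|x(t)-q(\sigma-)G^c(t-\sigma)|\le C(1+B).
\]
Integrating over the first $\Delta\wedge1$ time units of shift $j$ shows that $|q(t_j-)|\le C(1+B)$. The same inequality then gives $|x|\le C(1+B)$ everywhere. So $D_n(t_j-)\le C(1+B)$ for all $n$ and $j$. Applying Lemma~\ref{lem:lower} with one sufficiently large $n$ bounds $d(t_j-)$ from below, uniformly in $j$.
\end{proof}

\paragraph{Special case with a periodic or constant arrival rate.}

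\begin{corollary}\label{cor:periodic}
Let Assumption~\ref{as:B} hold with one shift $[0,\infty)$ and periodic $\lambda$. Then $\bar X(t)-\bar X_\infty(t)\to0$ for a periodic function $\bar X_\infty$. If $\bar X_\infty$ is $K$-regular, then for every $n$,
\[
\limsup_{t\to\infty}\Big(|\E X_n(t)-n\bar X_\infty(t)|+\int_t^{t+1}D_n(u)du\Big)\le C(1+K).
\]
If $\lambda$ is constant and $\lambda\ne s\mu$, and $w$ solves $F^c(w)=1\wedge(s\mu/\lambda)$, then
\[
\sup_n\limsup_{t\to\infty}\Big|\E Q_n(t)-n\lambda\int_0^wF^c(x)dx\Big|<\infty .
\]
\end{corollary}

\begin{proof}
Let $b$ be a multiple of the period, and put $x(t)=\bar X(t+b)-\bar X(t)$. We have $\ell_u(\bar Q(u))=\ell_{u+b}(\bar Q(u))$, because $\bar Q(u)\le F_{d,u}(u)$. So $x$ satisfies \eqref{eq:lin} with $\kappa=0$, where $e(t)$ is the contribution of $[0,b]$ to the key equation at time $t+b$. Since $\bar Q$ is bounded, $|e|\le C\psi$. Proposition~\ref{pro:stable} gives $|x|\le C\psi$ uniformly in $b$, and the convergence follows.

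For fixed $n$, replacing $\bar X$ by $\bar X_\infty$ changes $\kappa_n(t)$ and $\Psi\kappa_n(t)$ by $o(1)$ as $t\to\infty$. The first bound thus follows from \eqref{eq:general}.

If $\lambda$ is constant, then so is $\bar X_\infty$. Letting $t\to\infty$ in \eqref{eq:key} gives $\bar X_\infty\wedge s=\lambda F^c(\omega_\infty)/\mu$, where $(\bar X_\infty-s)^+=\lambda\int_0^{\omega_\infty}F^c$. Hence $\omega_\infty=w$, and $\bar X_\infty\ne s$ when $\lambda\ne s\mu$. Then $\limsup_t\kappa_n(t)\le1/|\bar X_\infty-s|$, and \eqref{eq:general} gives the second bound.
\end{proof}

\paragraph{Special case with exponential patience.}
Here a bounded error is typical for every arrival rate allowed by Assumption~\ref{as:B}. Write $D_{n,N}(t)$ for the error in the $n$th system with one shift and $N$ servers, so that $s=N/n$.

\begin{theorem}[Total error over all staffing levels]\label{thm:sum}
Let $G$ and $\lambda$ satisfy Assumption~\ref{as:B}, let patience be exponential, and let there be one shift. There are constants $c,C,n_0$, depending only on $G,F,\lambda_*,\lambda^*$, such that
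\[
cn\le\sum_{N=1}^\infty D_{n,N}(t)\le Cn\qquad\text{for all }t\ge1\text{ and }n\ge n_0 .
\]
If $T<\infty$, the fluid solution is regular for almost every $s>0$.
\end{theorem}

Thus, at any given time, at most $Cn/B$ staffing levels have an error greater than $B$.

\begin{proof}
By Lemma~\ref{lem:monotone}, $\bar X(t)-s$ is a decreasing function of $s\ge0$, with difference quotients in $[-C,-c]$. It therefore has a unique zero $s^\circ(t)$, and
\begin{equation}\label{eq:crit}
c|s-s^\circ(t)|\le d(t)\le C|s-s^\circ(t)| .
\end{equation}
Since $\ell_u$ is linear and $N=ns$, the term $\gamma_n$ in \eqref{eq:curv} and the rounding term in \eqref{eq:kink} vanish. So \eqref{eq:general} improves to $D_{n,N}\le C(\kappa_n+\Psi\kappa_n)$, with $C$ independent of $s_*$. For every $u$, \eqref{eq:crit} gives
\[
\sum_N\kappa_n(u)\le\sqrt n\sum_N\Big(1+\frac{c|N-ns^\circ(u)|}{\sqrt n}\Big)^{-3}\le Cn .
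\]
This proves the upper bound.

For $s=0$ and $t\ge1$ we have $\bar X(t)=F_{d,t}(t)\ge c$. Hence $s^\circ(t)$ is at least a positive constant, which we take as $s_*$. By \eqref{eq:crit}, Lemma~\ref{lem:lower} applies to all $N$ with $0\le N-ns^\circ(t)\le c\sqrt n$, for a suitably small $c$. Each of them contributes at least $c\sqrt n$, which proves the lower bound.

Finally, let $m$ be the image of Lebesgue measure on $[0,T)$ under $s^\circ$. By \eqref{eq:crit}, the solution is regular whenever $\sup_{\varepsilon>0}m([s-\varepsilon,s+\varepsilon])/\varepsilon<\infty$. The Hardy--Littlewood maximal function of a finite measure is finite almost everywhere.
\end{proof}

\section{Staffing with Bounded Loss}
\label{sec:staffing}

Let $T<\infty$. Each abandonment costs one unit, and a server on shift $j$ costs $c_j>0$. With Poisson arrivals of rate $n\lambda$, let $V_n^*$ be the infimum of
\[
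\E\Big[L(T)+\sum_jc_jN_j\Big]
\]
over all policies, in the sense of Section~\ref{sec:fluid}, with $N_j\ge ns_*$. These policies may adapt both the crew sizes and the order of service to everything observed so far. The fluid problem is
\begin{equation}\label{eq:program}
\bar V=\min\Big\{\bar L(T)+\sum_jc_js_j:\ s_j\ge s_*\text{ for all }j\Big\}.
\end{equation}

\begin{theorem}[Bounded loss]\label{thm:staff}
Let Assumption~\ref{as:B} hold and let $h$ be non-decreasing. Then \eqref{eq:program} is a convex program and has a minimizer $\hat s$. Let $V_n$ be the expected cost of using the fixed crew sizes $\lceil n\hat s_j\rceil$ with non-idling first-come-first-served service. Then
\[
n\bar V\le V_n^*\le V_n\le n\bar V+\sum_jc_j+C(1+T)\sqrt n .
\]
If the fluid solution for $\hat s$ is $K$-regular, then for every $n$,
\[
V_n-V_n^*\le\sum_jc_j+C(1+K)(1+T).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:concave}(i), the objective is finite and convex for $s_j\ge0$, so it is continuous on the feasible set. It tends to infinity with $\max_js_j$, so a minimizer exists. Multiplying $\lambda$ and $s$ by $n$ multiplies $\bar L$ by $n$. Theorem~\ref{thm:concave}(ii), applied to the mean crew sizes of any policy with finite cost, thus gives $V_n^*\ge n\bar V$. On the other hand,
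\[
V_n-n\bar V\le\sum_jc_j+|\E L_n(T)-n\bar L(T)| .
\]
The last term is at most $CT\sqrt n$, by \eqref{eq:curv} and Theorem~\ref{thm:error}(i). In the regular case, use Theorem~\ref{thm:error}(ii) instead.
\end{proof}

At a regular optimum, therefore, neither square-root safety staffing nor real-time control can save more than a bounded amount as $n$ grows. Regularity can be checked on the computed fluid solution. It is not automatic: an optimal plan may, for instance, clear the queue exactly at a shift change. In that case only the bound of order $\sqrt n$ is claimed.

\appendix
\section{Auxiliary Lemmas}

In the first two lemmas, $p$, $\vartheta$ and $k$ satisfy \eqref{eq:kernel} on $[0,\infty)$. Coefficients given on a finite shift can be extended arbitrarily. For negative times set $p=1$ and $\vartheta=\theta_*$. Define probability densities on $[0,\infty)$ by
\[
\pi_t(v)=\vartheta(t-v)\exp\Big(-\int_{t-v}^t\vartheta\Big),\qquad \nu_t(v)=p(t)g(v)+(1-p(t))\pi_t(v).
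\]
Uniformly in $t$,
\begin{equation}\label{eq:nu}
\underline\nu(v):=g(v)\wedge\theta_*e^{-\theta^*v}\le\nu_t(v)\le C(1+v)^{-4}.
\end{equation}
The function $\underline\nu*\underline\nu$ is continuous and not identically zero, so it is positive on some interval $(v_1,v_2)$. Its $l$-fold convolution is continuous and positive on $(lv_1,lv_2)$. Consequently, for every $z>0$ there are $m\ge1$ and $b_0>z$ such that
\begin{equation}\label{eq:spread}
\inf\{\underline\nu^{*m}(v):b_0-z\le v\le b_0\}>0 .
\end{equation}

\begin{lemma}\label{lem:resolvent}
If locally bounded functions satisfy $x(t)=e(t)+\int_0^tk(t,u)p(u)x(u)du$, then $|x|\le|e|+C\psi*|e|$.
\end{lemma}

\begin{proof}
The kernel is bounded, so $x(t)=e(t)+\int_0^tR(t,u)p(u)e(u)du$, where
\[
R(t,u)=k(t,u)+\int_u^tk(t,v)p(v)R(v,u)dv .
\]
We show that $|R(t,u)|\le C\psi(t-u)$. The class of coefficients is invariant under time shifts, so it is enough to consider $R(t)=R(t,0)$.

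\noindent\textbf{Step 1: a positive equation.} Put $y(t)=\vartheta(0)+\int_0^t\vartheta pR$ and $a=y+pR$. The equation for $R$ becomes $R=g+g*a-y$. Also $y'=\vartheta(a-y)$, so that
\[
y(t)=\pi_t(t)+\int_0^t\pi_t(v)a(t-v)dv .
\]
Set $a=0$ on the negative axis. Since $a=(1-p)y+p(g+g*a)$, we obtain for $t\ge0$
\begin{align}
a(t)&=\nu_t(t)+\int_0^\infty\nu_t(v)a(t-v)dv,\label{eq:a}\\
R(t)&=g(t)-\pi_t(t)+\int_0^\infty[g(v)-\pi_t(v)]a(t-v)dv.\label{eq:R}
\end{align}

\noindent\textbf{Step 2: a Markov chain.} Let $(\Xi_i)$ be the decreasing chain that jumps from $t$ to $t-v$ with density $\nu_t(v)$. Write $\Prob_t$ for its law when $\Xi_0=t$. By \eqref{eq:nu}, each jump exceeds a fixed positive length with conditional probability at least $1/2$. The expected number of visits to any unit interval is therefore at most $C$. Iterating \eqref{eq:a} gives
\[
a(t)=\E_t\sum_i\nu_{\Xi_i}(\Xi_i)\one\{\Xi_i\ge0\},
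\]
and so $0\le a\le C$. For $0\le b\le t$, let $\Xi^b$ be the first position at or below $b$. Summing the upper bound in \eqref{eq:nu} over the unit intervals above $b$ gives, for $z\ge0$,
\begin{equation}\label{eq:over}
\Prob_t(\Xi^b<b-z)\le C(1+z)^{-2},\qquad|a(t)-\E_ta(\Xi^b)|\le C(1+b)^{-3}.
\end{equation}

\noindent\textbf{Step 3: minorization.} Choose $z_0$ so that the first bound in \eqref{eq:over} is at most $1/2$. Take $m$ and $b_0$ from \eqref{eq:spread} with $z=z_0+1$. Started from any $t\ge b+b_0$, the chain visits $[b+b_0-z_0,b+b_0]$ with probability at least $1/2$. After $m$ further steps, its position has density at least $c$ on $(b,b+1)$. Hence there is a constant $\eta\in(0,1)$ such that
\[
\Prob_t(\Xi^b\in\cdot)\ge\eta\int_b^{b+1}\Prob_u(\Xi^b\in\cdot)\,du\qquad\text{for all }t\ge b+b_0 .
\]
Let $O(b)$ be the oscillation of $a$ on $[b,\infty)$. By \eqref{eq:over}, replacing $a(\Xi^b)$ by $a(\max\{\Xi^b,b-z\})$ changes its mean by at most $C(1+z)^{-2}$. Therefore
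\[
O(b+b_0)\le(1-\eta)O(b-z)+C(1+z)^{-2}+C(1+b)^{-3}.
\]
For large $t$, take $z=t^{3/4}$ and apply this inequality $\lfloor t/(2z+2b_0)\rfloor$ times, starting from $b+b_0=t$. The result is $O(t)\le C\psi(t)$.

Thus $a$ has a limit $a_\infty$, and $|a(t)-a_\infty|\le C\psi(t^+)$ for all real $t$. Since $g-\pi_t$ has integral zero, we may replace $a$ by $a-a_\infty$ in \eqref{eq:R}. This gives $|R(t)|\le C\psi(t)$.
\end{proof}

\begin{lemma}\label{lem:contract}
Let $r(t)=G^c(t)+\int_0^tk(t,u)p(u)r(u)du$. Then $|r|\le C\psi$, and there is a constant $\rho<1$ such that $|r(t)|\le\rho$ for all $t\ge\Delta$.
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:resolvent}. It gives $|r(t)|\le1/2$ beyond some constant time $b$, so let $\Delta\le t\le b$.

Put $y(t)=1-\int_0^t\vartheta pr$ and $a=y-pr$. As in Step~1 above,
\[
r=y-g*a,\qquad a=(1-p)y+p\,(g*a),\qquad y(t)=\int_t^\infty\pi_t(v)dv+\int_0^t\pi_t(v)a(t-v)dv .
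\]
Picard iteration of the last two equations preserves the interval $[0,1]$. Hence $0\le a\le1$ and $\beta\le y\le1$ on $[0,b]$, where $\beta=e^{-\theta^*b}$. In particular $r(t)\ge\beta-1$.

For the upper bound, write $1-r=(1-y)+g*a$ and put $P=\int_0^tp$. Since $a\ge\beta(1-p)$,
\[
(g*a)(t)\ge\beta\big(G(\Delta)-P\sup g\big)^+ .
\]
Since $1-g*a\ge G^c(b)$ on $[0,b]$,
\[
(1-y)'=\vartheta p\big[(1-g*a)-(1-y)\big]\ge\theta_*G^c(b)p-\theta^*(1-y).
\]
This gives $1-y(t)\ge\beta\theta_*G^c(b)P$. The sum of the two lower bounds is bounded away from zero over $P\ge0$.
\end{proof}

\begin{lemma}\label{lem:wait}
Under Assumption~\ref{as:B}, $\omega(t)\le C$ for all $t$.
\end{lemma}

\begin{proof}
Suppose that $\omega(t)>2b$, and put $\alpha=t-2b$. For $u\in[\alpha,t]$, the function $F_{d,u}(u-\alpha)$ has derivative $\lambda(u)-\ell_u(F_{d,u}(u-\alpha))$. Hence $W(u)=\bar Q(u)-F_{d,u}(u-\alpha)$ satisfies $dW=-\vartheta W\,du-d\bar A$ for some bounded $\vartheta\ge0$. Since $\bar A$ is non-decreasing and $W(t)>0$, we have $W>0$ on $[\alpha,t]$. Using $\bar Q(u)\le F_{d,u}(u)$, we get
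\[
\bar A(t)-\bar A(t-b)\le W(t-b)\le\lambda^*\int_b^\infty F^c .
\]
The increments of $\bar A$ over unit intervals are bounded, because $\bar Q$ and $\lambda$ are. As $\bar Q(t)>0$,
\[
s_*\le\bar Z(t)=\G\bar A(t)\le\lambda^*\int_b^\infty F^c+C\sum_{i\ge0}G^c(b+i).
\]
The right side tends to zero as $b\to\infty$, so $b$ is bounded.
\end{proof}

\begin{lemma}\label{lem:monotone}
In the setting of Theorem~\ref{thm:sum}, let $\bar X$ and $\tilde X$ be the fluid solutions for crew sizes $0\le s<\tilde s$. Then
\[
w=\frac{(\bar X-s)-(\tilde X-\tilde s)}{\tilde s-s}
\]
satisfies $c\le w(t)\le C$ for all $t$, with constants depending only on $G$ and $F$.
\end{lemma}

\begin{proof}
Let $\theta$ be the patience rate and $\pi(v)=\theta e^{-\theta v}$. Subtracting the two key equations gives $w=1+(g-\theta G^c)*(pw)$ for some $p\in[0,1]$. By Lemma~\ref{lem:resolvent}, $|w|\le C$.

Put $J=1-\theta G^c*(pw)$. Then $w=J+g*(pw)$ and $J'=-\theta J+\theta(1-p)w$. Hence
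\[
J(t)=e^{-\theta t}+\pi*((1-p)w)(t),\qquad w(t)=e^{-\theta t}+\pi*((1-p)w)(t)+g*(pw)(t).
\]
The last equation has a nonnegative kernel. It follows that $w(t)\ge e^{-\theta t}$ and $w\ge\underline\nu*w$, where $\underline\nu=g\wedge\pi$. The two expressions for $J$ also give
\[
1\le e^{-\theta t}+(\pi+\theta G^c)*w(t).
\]
Since $w\le C$ and $\pi+\theta G^c$ is integrable and at most $2\theta$, there is a constant $z$ such that $\int_{t-z}^tw\ge1/(4\theta)$ for all $t\ge z$. Take $m$ and $b_0$ from \eqref{eq:spread}. For $t\ge b_0$,
\[
w(t)\ge(\underline\nu^{*m}*w)(t)\ge c\int_{t-b_0}^{t-b_0+z}w\ge\frac{c}{4\theta}.
\]
For $t\le b_0$ we have $w(t)\ge e^{-\theta b_0}$.
\end{proof}

\end{document}
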